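\documentclass[12pt,a4paper,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\renewenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\renewcommand{\arraystretch}{1.25}

\title{\bf\Large Inverse Fractional Knapsack Problem with Few Items and Fractional Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The inverse fractional knapsack problem asks for a cheapest integer modification of profits and costs that makes a given target solution optimal. We fix the target, and hence the number of items, and allow it to have fractional entries. For every such target we determine the complexity under the $l_1$-, $l_2$- and $l_\infty$-norm and under Hamming distance. Under the $l_1$-norm the problem is $NP$-hard with three items, even with unit weights and no bounds on the modifications. Under the $l_2$-norm two items suffice. If the target has two fractional entries, it is $NP$-complete to decide whether any modification works. With one fractional entry, this question is polynomial for each fixed number of items and $NP$-complete in general.

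\section{Introduction}

In the fractional knapsack problem a budget is spent on divisible items so as to maximize the profit. One buys the items in order of decreasing profit-to-cost ratio, and typically the last one is bought only in part. Balas and Zemel \cite{BZ} showed how to find this solution in linear time.

An inverse problem starts from a solution and looks for the nearest data under which it is optimal. Burton and Toint \cite{BT} studied this question for shortest paths, and Ahuja and Orlin \cite{AO} for the objective function of a linear program. Chan and Kaw \cite{CK} considered the recovery of constraint coefficients, which leads to nonconvex models. More recently, Buchheim and Duer \cite{BD} classified the complexity of deciding whether an inverse linear program with adjustable objective and right-hand side is feasible. Engelhardt et al.\ \cite{EKBR} treated related questions for integer programs. Surveys are given in \cite{CMZ,Heu}.

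Roland, Figueira and De Smet \cite{RFD} studied the inverse $\{0,1\}$ knapsack problem. The inverse fractional knapsack problem is due to Nguyen and Huynh \cite{NH}. In their model both profits and costs are modified by integer amounts, and the target is a $0$--$1$ vector. They state that the problem is $NP$-hard under the $l_1$-norm, and they propose quadratic-time algorithms for fixed costs and for the $l_\infty$-norm. Their reduction uses one item for each number of a Partition instance.

This leaves open whether many items are needed for hardness, and what happens when the target is really fractional. We therefore ask: \emph{for which fixed targets is the problem tractable?} We know of no earlier work on this question. Table~\ref{tab} answers it for all four objectives mentioned in \cite{NH}. It omits only the targets with one item and the all-zero and all-one targets, which are easy.

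\begin{table}[!ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Fixed target with $n$ items & $l_\infty$, Hamming & $l_1$ & $l_2$\\
\hline
$n=2$, at most one fractional entry & polynomial & polynomial & $NP$-complete\\
\hline
$n\ge3$, at most one fractional entry & polynomial & $NP$-complete & $NP$-complete\\
\hline
at least two fractional entries & $NP$-complete & $NP$-complete & $NP$-complete\\
\hline
\end{tabular}
\caption{The decision version (Theorems \ref{thm:l1}, \ref{thm:l2} and \ref{thm:linf})}\label{tab}
\end{table}

We also prove two results beyond the table. For the target $(1,1,0)$, the $l_1$-problem is $NP$-hard without weights or bounds, so that an instance consists of seven positive integers. When the number of items is part of the input, a single entry $\frac12$ in the target makes feasibility $NP$-complete.

The hardness in Table~\ref{tab} comes from arithmetic, since a tie between two ratios of integers is a divisibility condition. The existence of a divisor in a given interval is known to be $NP$-hard under randomized reductions \cite{Shor}. We obtain deterministic reductions by starting instead from the quadratic congruences of Manders and Adleman \cite{MA}. The polynomial cases use the recent algorithm of Ari and Hildebrand \cite{AH} for integer quadratic programming in fixed dimension. The hardness results do not depend on it.

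Section~\ref{sec:def} gives the model and the arithmetic tools. Sections~\ref{sec:l1} and~\ref{sec:l2} treat the $l_1$- and the $l_2$-norm. Section~\ref{sec:linf} treats the $l_\infty$-norm and Hamming distance.

\section{Problem definition}\label{sec:def}

For positive integer profits $p_i$, costs $c_i$ and budget $b$, the fractional knapsack problem is
\begin{equation}\label{eq:fkp}
\max\Big\{\sum_{i=1}^n p_ix_i \;:\; \sum_{i=1}^n c_ix_i\le b,\ \ 0\le x_i\le 1\ \ (i=1,\dots,n)\Big\}.
\end{equation}
A \emph{target} is a rational vector $x^*\in[0,1]^n$. Let $I^0$, $I^1$ and $F$ be the sets of indices with $x_i^*=0$, $x_i^*=1$ and $0<x_i^*<1$, respectively. Let $D$ be the least common denominator of the entries. We call $x^*$ \emph{nontrivial} if $n\ge2$ and $x^*$ is neither the all-zero nor the all-one vector. The following criterion is standard.

\begin{theorem}[Optimality criterion]\label{thm:crit}
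A nontrivial target $x^*$ is optimal for \eqref{eq:fkp} iff
\begin{itemize}
\item[\rm(i)] $\sum_{i=1}^n c_ix_i^*=b$, and
\item[\rm(ii)] $p_i/c_i\ge p_j/c_j$ whenever $x_i^*>0$ and $x_j^*<1$.
\end{itemize}
\end{theorem}

We refer to (i) as the \emph{budget equation} and to (ii) as the \emph{ratio conditions}. Note that (ii) forces all items of $F$ to have the same ratio.

In the inverse problem (IFKP), each profit $p_i$ comes with a \emph{range} $[p_i^-,p_i^+]$ containing it and a positive rational weight $w_i$. Each cost $c_i$ likewise comes with a range $[c_i^-,c_i^+]$ and a weight $w_i'$. The endpoints of the ranges are positive integers. A parameter is \emph{frozen} if its range is one point. A \emph{feasible modification} is a choice of integers $\tilde p_i,\tilde c_i$ in these ranges for which $x^*$ is optimal with budget $b$. We minimize one of the following functions $C$:
\begin{align*}
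l_1:&\quad \textstyle\sum_i \big(w_i|\tilde p_i-p_i|+w_i'|\tilde c_i-c_i|\big),\\
l_2\text{ (squared)}:&\quad \textstyle\sum_i \big(w_i(\tilde p_i-p_i)^2+w_i'(\tilde c_i-c_i)^2\big),\\
l_\infty:&\quad \textstyle\max_i \max\{w_i|\tilde p_i-p_i|,\ w_i'|\tilde c_i-c_i|\},\\
\text{Hamming}:&\quad \textstyle\sum_{i:\,\tilde p_i\ne p_i}w_i+\sum_{i:\,\tilde c_i\ne c_i}w_i'.
\end{align*}
For $F=\emptyset$ this is the model of \cite{NH}. The \emph{decision version} asks for a feasible modification with $C\le K$, and the \emph{feasibility problem} asks for any feasible modification. Numbers are encoded in binary. Both problems are in $NP$, and statements of $NP$-completeness for (IFKP) refer to the decision version. After scaling the weights to integers, binary search reduces optimization to the decision version.

Unless stated otherwise, the target is fixed and is not part of the input. In our constructions, unspecified weights equal $1$ and unspecified original values are the lower ends of their ranges.

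\begin{proposition}\label{prop:pad}
Suppose that a nontrivial target $x'$ arises from $x^*$ by deleting entries equal to $0$ or $1$. Then each of the above problems for $x'$ reduces to the same problem for $x^*$.
\end{proposition}
\begin{proof}
Let $Q$ be the largest endpoint of a range, so that all ratios lie in $[1/Q,Q]$. For each deleted $1$, add an item with frozen profit $Q$ and frozen cost $1$, and increase $b$ by one. For each deleted $0$, add an item with frozen profit $1$ and frozen cost $Q$. By Theorem~\ref{thm:crit}, the feasible modifications and their values are unchanged.
\end{proof}

Our algorithms use the following result.

\begin{theorem}[Ari and Hildebrand {\cite[Theorem 1.1]{AH}}]\label{thm:iqp}
For every fixed $d$ there is a polynomial-time algorithm that minimizes a given rational quadratic polynomial over the integer points of a given bounded rational polyhedron in $\mathbb R^d$, or reports that there is no such point.
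\end{theorem}

A trivial target imposes no ratio condition, so its feasible modifications are the integer points of a polytope. Theorem~\ref{thm:iqp} then solves the problem under all four objectives. From now on the target is nontrivial.

Our reductions for fixed targets start from the following problem.
\begin{quote}
(QC) Given positive integers $m,h,U$, is there an integer $k$ with $0\le k\le U$ and $k^2\equiv h^2\pmod m$?
\end{quote}
We call such a $k$ a \emph{small root}. The next proposition is essentially the theorem of Manders and Adleman \cite{MA}. We repeat their argument because we need one root $h$ to be part of the input.

\begin{proposition}\label{prop:qc}
For every fixed $D$, problem (QC) is $NP$-complete on instances with
\begin{equation}\label{eq:ass}
D\mid m,\qquad m\ge10,\qquad h<m,\qquad U<m.
\end{equation}
\end{proposition}
\begin{proof}
Partition \cite{GJ} asks, for positive integers $s_1,\dots,s_q$, whether $\sum\varepsilon_is_i=0$ for some signs $\varepsilon_i=\pm1$. Let $E$ be the least power of two exceeding $\sum s_i$. Let $\pi_i$ be the $i$-th odd prime, let $n_i$ be its least power exceeding $4qE$, and put $P=\prod n_i$. The congruence $t_iP/n_i\equiv s_i\pmod E$ has two solutions $t_i\in[1,2E]$. They differ by $E$, so we can choose one with $\pi_i\nmid t_i$. Put $\theta_i=t_iP/n_i$ and $U=\sum\theta_i$. Then $2U<P$.

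We have $U\equiv\theta_i\pmod{n_i}$ and $\pi_i\nmid 2U$. Hence $k^2\equiv U^2\pmod{n_i}$ iff $k\equiv\pm\theta_i\pmod{n_i}$. Thus $k^2\equiv U^2\pmod P$ iff $k\equiv\sum\varepsilon_i\theta_i\pmod P$ for some signs. For $|k|\le U$ the last congruence is an equality, because $2U<P$. Moreover, $E$ divides $\sum\varepsilon_i\theta_i$ iff $\sum\varepsilon_is_i=0$.

Take $m=E^2P$, and take $h\in[1,EP]$ with $h\equiv U\pmod P$ and $E\mid h$. Since $E^2\mid k^2$ iff $E\mid k$, a small root exists iff the Partition instance is solvable. Finally, replacing $(m,h,U)$ by $(D^2m,Dh,DU)$ preserves the answer and gives \eqref{eq:ass}.
\end{proof}

We assume \eqref{eq:ass} throughout and define
\[
M=2m^5,\qquad N=m^4(2M^2-2h^2+1),\qquad g(k)=M^2-Mk+k^2-h^2 .
\]
Then $D\mid N$, $N\ge m^4M^2$ and $0.99M^3\le mN\le M^3$. The next proposition says that $k$ is a small root exactly when $M+k$ almost divides $N$.

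\begin{proposition}\label{prop:near}
Let $k$ be an integer with $0\le k\le U$.
\begin{itemize}
\item[\rm(a)] $M^2-mM\le g(k)\le M^2$, and $m\mid g(k)$ iff $k$ is a small root.
\item[\rm(b)] $mN=(M+k)g(k)+\rho(k)$ with $0.49M\le\rho(k)\le0.51M$.
\item[\rm(c)] $\big\lceil\frac{mN}{M+k}\big\rceil=g(k)+1$, and $\big\lfloor\frac{N-e}{M+k}\big\rfloor=\big\lfloor\frac{g(k)}m\big\rfloor$ for every real $e\in[0,m]$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (a) follows from $k,h<m$ and $m\mid M$. Expanding the product in (b) gives $\rho(k)=M/2-k(k^2-h^2)$, and $|k(k^2-h^2)|<m^3<0.01M$. For (c), observe that $0<\rho(k)-me<M$. Hence $m(N-e)/(M+k)$ lies strictly between $g(k)$ and $g(k)+1$.
\end{proof}

All numbers constructed from (QC) below have $O(\log m)$ bits and are computable in polynomial time.

\section{The problem under $l_1$-norm}\label{sec:l1}

We begin with the plainest form of the problem.

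\begin{theorem}\label{thm:unit}
For $x^*=(1,1,0)$, (IFKP) under $l_1$-norm is $NP$-complete, even if all weights equal $1$ and the modified data may be arbitrary positive integers.
\end{theorem}
\begin{proof}
Given an instance of (QC), put
\[
\tau=mM^2,\qquad Z=\tau N+\frac{M^2}m,\qquad P=\Big\lfloor\frac{Z^2-M^3}{N}\Big\rfloor,\qquad E=Z^2-NP .
\]
Then $Z\ge0.99M^5$ and $M^3\le E<M^3+N\le1.1M^3$. The instance of (IFKP) is
\[
(p_1,c_1)=(1,\,M+U),\qquad (p_2,c_2)=(1,\,N-M),\qquad (p_3,c_3)=(P,\,1),
\]
with $b=N$ and $K=2Z+U-3$.

We first determine the shape of a feasible modification with $C\le K$. Write $x=\tilde c_1$, $y=\tilde p_1$ and $z=\tilde p_1+\tilde p_2$. The budget equation gives $\tilde c_2=N-x$. If $\delta$ is the distance from $x$ to $[M,M+U]$, then
\[
C=(z-2)+(\tilde c_3-1)+|\tilde p_3-P|+U+2\delta .
\]
With $e=2Z-z-\tilde c_3$, the inequality $C\le K$ reads $|\tilde p_3-P|+2\delta\le e$. In particular $0\le e<2Z$. Adding the ratio conditions $\tilde p_i\tilde c_3\ge\tilde p_3\tilde c_i$ for $i=1,2$ gives $z\tilde c_3\ge N\tilde p_3$. Therefore
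\[
(Z-e/2)^2\ \ge\ z\tilde c_3\ \ge\ N(P-e)\ =\ Z^2-E-Ne ,
\]
that is, $e(Z-e/4-N)\le E$. As $Z-e/4-N>Z/2-N>E$, the integer $e$ is zero. So there are integers $k,d$ with
\begin{equation}\label{eq:shape}
\tilde p_3=P,\quad x=M+k,\quad z=Z+d,\quad \tilde c_3=Z-d,\qquad 0\le k\le U,\quad d^2\le E.
\end{equation}
The bound on $d$ comes from $Z^2-d^2\ge NP$. Conversely, every feasible modification of the form \eqref{eq:shape} has $C=K$.

Next we rewrite the ratio conditions under \eqref{eq:shape}. Put
\[
s=y-\tau x,\qquad v=z-\tau N=\frac{M^2}m+d,\qquad \eta=\frac{E-d^2}{Z-d}\ge0 .
\]
The ratio of item 3 is $(z-\eta)/N$, and $Ny-xz=Ns-xv$. Hence the two ratio conditions are equivalent to
\begin{equation}\label{eq:two}
-\eta x\ \le\ Ns-xv\ \le\ \eta(N-x).
\end{equation}
From $d^2\le1.1M^3$ we get $|d|\le M^2/(10m)$, and so $\tau N\le Z-d\le1.01\tau N$. It follows that
\begin{equation}\label{eq:eta}
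mN\eta\le1.1M,\qquad\text{and}\qquad mN\eta\ge0.9M\ \text{ if }|d|\le M.
\end{equation}
We also have $x\le0.01N$ and $0.9N\le xv\le1.2N$.

Assume that $k$ is a small root. Choose $s=1$ and $v=g(k)/m$. Then $|d|\le M$ and $m(N-xv)=\rho(k)\in[0,0.51M]$ by Proposition~\ref{prop:near}. By \eqref{eq:eta}, $m\eta(N-x)\ge0.89M$, so \eqref{eq:two} holds. The profits $\tilde p_1,\tilde p_2$ are positive because their ratios are at least that of item 3. Thus we have a feasible modification with $C=K$.

Now assume that \eqref{eq:shape} and \eqref{eq:two} hold. By \eqref{eq:eta},
\[
-0.02M\ \le\ m(Ns-xv)\ \le\ 1.1M .
\]
Together with $0.9N\le xv\le1.2N$, this forces $s=1$. The middle term then equals $x\,(g(k)-mv)+\rho(k)$. If $g(k)\ne mv$, it is at least $1.49M$ or at most $-0.49M$, which is impossible. Hence $m\mid g(k)$, and $k$ is a small root.
\end{proof}

By Proposition~\ref{prop:pad}, this also proves the hardness statement of \cite[Theorem 3.1]{NH} for every $n\ge3$. A new proof of that statement is in fact needed. In the notation of the reduction given there, any integers $0\le\mu_i\le a_i$ with $\sum\mu_i=B$, together with $u_i=4(a_i-\mu_i)$, form a feasible modification of value $7B$. So the instances constructed there always have answer ``yes''.

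Other targets require an exact tie between two items. The next proposition shows that such a tie can already encode (QC).

\begin{proposition}\label{prop:tie}
Let $f_1,f_2\in(0,1]$ be multiples of $1/D$. From an instance of (QC) one can compute in polynomial time a multiple $B$ of $D$ and ranges for two items, with $[1,B]$ as the range of both $\tilde p_2$ and $\tilde c_2$, such that the system
\begin{equation}\label{eq:tie}
f_1\tilde c_1+f_2\tilde c_2=f_2B,\qquad \tilde p_1/\tilde c_1=\tilde p_2/\tilde c_2
\end{equation}
has an integer solution in these ranges iff there is a small root. In that case it has a solution whose common ratio is $j/B$ for an integer $j\in[1,B]$.
\end{proposition}
\begin{proof}
Write $f_1/f_2=a'/a$ in lowest terms, so $a,a'\le m$. Let $G$ be the least power of two exceeding $36m^7$. Choose an integer $H_0\equiv h\pmod m$ with $|H_0-G/(3a)|\le m$. Put $H=GH_0$ and $B=G^2m$, and note that $H\ge G^2/(4a)$. The ranges of item 1 are given by
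\[
aH\le\tilde c_1\le a(H+GU),\qquad a(H^2-G^2m^2)\le B\tilde p_1\le aH^2 .
\]
Both are nonempty sets of positive integers.

The first equation of \eqref{eq:tie} says that $\tilde c_1=ax$ and $\tilde c_2=B-a'x$ for an integer $x$. With $y=\tilde p_1$ and $z=a'\tilde p_1+a\tilde p_2$, the second becomes
\begin{equation}\label{eq:xz}
xz=By .
\end{equation}

Assume that $k$ is a small root. Take
\[
x=G(H_0+k),\qquad z=aG(H_0-k),\qquad y=a\,(H_0^2-k^2)/m .
\]
Then \eqref{eq:xz} holds and item 1 is within its ranges. Since $x<G^2$, we have $1\le\tilde c_2\le B$. The profit $\tilde p_2=(z-a'y)/a$ is an integer. The common ratio is $y/(ax)=G(H_0-k)/B\in(0,1)$, so also $1\le\tilde p_2\le B$.

Now assume that \eqref{eq:tie} has a solution. Write $x=H+u$ with $0\le u\le GU$, and put $s=z-a(H-u)$. By \eqref{eq:xz},
\[
xs=(By-aH^2)+au^2\in[-aG^2m^2,\ aG^2m^2].
\]
As $x\ge G^2/(4a)$, this gives $|s|\le4m^4<G$.

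We claim that $s=0$. Otherwise let $d$ be the largest power of two dividing $s$. Then $2d$ divides $H$, so it does not divide $z+ax=2aH+s$. Hence one of $x,z$ is not divisible by $2d$. Since $G^2\mid xz$, the other is divisible by $G^2/d$. Thus $x/G^2$ or $z/G^2$ is a multiple of $1/d$. On the other hand,
\[
\Big|\frac{x}{G^2}-\frac1{3a}\Big|\le\frac{2m}G,\qquad
\Big|\frac{z}{G^2}-\frac13\Big|\le\frac{2am+1}{G},
\]
and both bounds are at most $3m^2/G<1/(12m^5)$. But $3\nmid d$, so every multiple of $1/d$ has distance at least $1/(3ad)\ge1/(12m^5)$ from $1/(3a)$ and from $1/3$. This contradiction proves the claim.

So $z=a(H-u)$. Then $a$ divides $a'y=z-a\tilde p_2$, and hence $a\mid y$. Now \eqref{eq:xz} gives $G^2m\mid H^2-u^2$. Therefore $u=Gk$ for an integer $k\in[0,U]$, and $m\mid H_0^2-k^2$. This $k$ is a small root.
\end{proof}

The first consequence does not depend on the objective.

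\begin{theorem}\label{thm:twofrac}
For every fixed target with $|F|\ge2$, the feasibility problem is $NP$-complete. In particular, this holds for $x^*=(\frac12,\frac12)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:pad} we may assume that all entries are fractional. Take items 1 and 2 from Proposition~\ref{prop:tie} with $f_i=x_i^*$. Give every further item the frozen cost $B$ and the profit range $[1,B]$, and put $b=B\sum_{i\ge2}x_i^*$. A feasible modification satisfies \eqref{eq:tie}. Conversely, a solution of \eqref{eq:tie} with ratio $j/B$ becomes feasible when every further item gets profit $j$.
\end{proof}

Hence these targets are $NP$-complete under each of the four objectives, and they admit no polynomial-time approximation within any factor unless $P=NP$. We return to the $l_1$-norm, where the objective itself can enforce the tie.

\begin{proposition}\label{prop:110}
(IFKP) under $l_1$-norm is $NP$-complete for every target $(f_1,f_2,f_3)$ with $f_1,f_2>0$ and $f_3<1$.
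\end{proposition}
\begin{proof}
Take the ranges of items 1 and 2 from Proposition~\ref{prop:tie}, with original values $p_1=p_1^-$, $c_1=c_1^+$, $p_2=1$ and $c_2=B$. Item 3 has frozen cost $B$ and profit $p_3=B$ with range $[1,B]$. Put $w_1=w_1'=f_1$, $w_2=w_2'=w_3=f_2$ and
\[
b=(f_2+f_3)B,\qquad K=f_1(c_1-p_1)+f_2(B-1).
\]
The budget equation is the first equation of \eqref{eq:tie}. With $t=\tilde p_3/B$ it yields
\[
C-K=f_1\tilde p_1+f_2\tilde p_2-f_2\tilde p_3=f_1(\tilde p_1-t\tilde c_1)+f_2(\tilde p_2-t\tilde c_2).
\]
Both terms on the right are nonnegative by the ratio conditions. So $C\le K$ implies \eqref{eq:tie}. Conversely, a solution of \eqref{eq:tie} with ratio $j/B$, completed by $\tilde p_3=j$, is feasible and has $C=K$.
\end{proof}

If the target buys a single item, the budget equation no longer links two costs, and a different construction is required.

\begin{proposition}\label{prop:100}
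(IFKP) under $l_1$-norm is $NP$-complete for every target $(f,0,0)$ with $0<f\le1$.
\end{proposition}
\begin{proof}
Put $W=mN$, $b=fN$ and $K=W(U+2)-m$. Freeze $c_1=N$ and $p_2=m$. The other parameters are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $p_1$ & $c_2$ & $p_3$ & $c_3$\\ \hline
value & $M$ & $1$ & $M+U$ & $1$\\ \hline
range & $[M,M+U]$ & $[1,N]$ & $[1,M+U]$ & $[1,N-1]$\\ \hline
weight & $W$ & $1$ & $W$ & $m$\\ \hline
\end{tabular}
\end{center}
The budget equation always holds, and
\[
C=W(U+\tilde p_1-\tilde p_3)+(\tilde c_2-1)+m(\tilde c_3-1).
\]
Since $\tilde c_3<N$, the ratio conditions force $\tilde p_3<\tilde p_1$. If $\tilde p_3\le\tilde p_1-2$, then $C>K$. So let $\tilde p_1=M+k$ and $\tilde p_3=M+k-1$. By Proposition~\ref{prop:near}(c), the ratio conditions become
\[
\tilde c_2\ge\Big\lceil\frac{mN}{M+k}\Big\rceil=g(k)+1,\qquad
\tilde c_3\ge N-\Big\lfloor\frac N{M+k}\Big\rfloor=N-\Big\lfloor\frac{g(k)}m\Big\rfloor .
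\]
Both lower bounds lie in the respective ranges. The least value of $C$ for this $k$ is therefore $K+g(k)-m\lfloor g(k)/m\rfloor$. It is at most $K$ iff $k$ is a small root.
\end{proof}

Let $n\ge3$ and $|F|\le1$. After reordering and deleting entries $0$ and $1$, the target becomes $(f,0,0)$ with $0<f\le1$, or one of $(1,1,0)$, $(1,1,f)$, $(1,f,0)$ with $0<f<1$. Propositions~\ref{prop:pad}, \ref{prop:110} and~\ref{prop:100} show that it is hard.

It remains to consider $n=2$ and $|F|\le1$, say with $x_1^*>x_2^*$. The only ratio condition is then $\tilde p_2\tilde c_1-\tilde p_1\tilde c_2\le0$. The inequality $C\le K$ is equivalent to $16$ linear inequalities. Together with the ranges and the budget equation, they define a polytope in $\mathbb R^4$. We minimize $\tilde p_2\tilde c_1-\tilde p_1\tilde c_2$ over its integer points by Theorem~\ref{thm:iqp} and compare the minimum with zero. This completes the classification.

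\begin{theorem}\label{thm:l1}
For a fixed nontrivial target, (IFKP) under $l_1$-norm is solvable in polynomial time if $n=2$ and $|F|\le1$. It is $NP$-complete in all other cases.
\end{theorem}

\section{The problem under $l_2$-norm}\label{sec:l2}

Under the $l_2$-norm, the bound $C\le K$ is a second quadratic inequality, and the polynomial case of Theorem~\ref{thm:l1} disappears.

\begin{theorem}\label{thm:l2}
(IFKP) under $l_2$-norm is $NP$-complete for every fixed nontrivial target, in particular for $x^*=(1,0)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:twofrac} and Proposition~\ref{prop:pad}, two cases remain.

\medskip\noindent\textbf{Case 1:} $x^*=(f,0)$ with $0<f\le1$. Put $\varepsilon=2m/M=m^{-4}$, $\theta=1-\varepsilon$ and $R=M^5$. Freeze $c_1=m$, put $b=fm$, and choose the other parameters as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $p_1$ & $c_2$ & $p_2$\\ \hline
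value & $2m-2h$ & $2m+2h$ & $R$\\ \hline
range & $[1,2M]$ & $[1,2M]$ & $[1,R]$\\ \hline
weight & $1$ & $1$ & $\theta m/R$\\ \hline
\end{tabular}
\end{center}
A modification is feasible iff the integer $\sigma=\tilde p_1\tilde c_2-m\tilde p_2$ is nonnegative. Write $\tilde c_2=M+h+\xi$ and $\tilde p_1=M-h+\zeta$. Then $\tilde c_2-c_2=\theta M-h+\xi$ and $\tilde p_1-p_1=\theta M+h+\zeta$. Expanding the squares gives the identity
\begin{equation}\label{eq:sos}
C=C_0+\theta\big[(\xi-\zeta)^2+2\sigma\big]+\varepsilon\big[(\xi-h)^2+(\zeta+h)^2\big]+\frac{\theta m\,\tilde p_2^{\,2}}{R},
\end{equation}
where $C_0=\theta mR+4\theta(h^2-mM)$. Put $K=C_0+\varepsilon(2U^2+2h^2+1)$.

If $k$ is a small root, take $\xi=\zeta=k$ and $\tilde p_2=((M+k)^2-h^2)/m\le M^2$. Then $\sigma=0$, and the last term of \eqref{eq:sos} is at most $m/M<\varepsilon$. Hence $C\le K$.

Conversely, let a feasible modification have $C\le K$. All terms of \eqref{eq:sos} after $C_0$ are nonnegative, and $K-C_0\le4/m^2<\theta$. So the integer $(\xi-\zeta)^2+2\sigma$ is zero, which means $\xi=\zeta$ and $\sigma=0$. Thus $m$ divides $(M+\xi)^2-h^2$. The second bracket equals $2\xi^2+2h^2$, so $|\xi|\le U$. Hence $|\xi|$ is a small root.

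\medskip\noindent\textbf{Case 2:} $x^*=(1,f)$ with $f=a/D$ in lowest terms and $0<a<D$. Put $b=DN+aM$, $W=mDN$ and
\begin{gather*}
A_1=m,\qquad A_2=W,\qquad A_3=(WD+ma-M)/a,\\
R_1=DN-M^2/m-1,\qquad R_2=R_3=4m^4WD .
\end{gather*}
Note that $0<A_2,A_3\le WD$ and $R_1\ge N$. The parameters are as follows.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $p_1$ & $p_2$ & $c_1$ & $c_2$\\ \hline
value & $1$ & $DM-1+R_2$ & $DN+R_3$ & $DM$\\ \hline
range & $[1,DN-aU-1]$ & $[1,p_2]$ & $[1,c_1]$ & $[DM,D(M+U)]$\\ \hline
weight & $A_1/(2R_1)$ & $A_2/(2R_2)$ & $A_3/(2R_3)$ & $1/D^2$\\ \hline
\end{tabular}
\end{center}
The budget equation says that $\tilde c_2=D(M+k)$ and $\tilde c_1=DN-ak$ for an integer $k\in[0,U]$. Write $\tilde p_1=\tilde c_1-v$ and $\tilde p_2=\tilde c_2-s$. The range of $\tilde p_1$ gives $1\le v<DN$, and the ratio condition is
\begin{equation}\label{eq:vs}
v(M+k)\le s(N-fk).
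\end{equation}
The changes of $p_1,p_2,c_1$ have absolute values $R_1+d_1$, $R_2+d_2$, $R_3+d_3$, where
\[
d_1=M^2/m-ak-v,\qquad d_2=s-1-Dk,\qquad d_3=ak .
\]
The change of $c_2$ contributes $k^2$ to $C$. Expanding, we obtain
\[
C=C_0+\Psi+\sum_{j=1}^3\frac{A_jd_j^2}{2R_j},\qquad \Psi=W(s-1)+g(k)-mv,
\]
where $C_0=h^2+\frac12\sum_jA_jR_j$. Put $K=C_0+\frac12$.

If $k$ is a small root, take $s=1$ and $v=g(k)/m$. By Proposition~\ref{prop:near}, all parameters are in their ranges, \eqref{eq:vs} holds, and $|d_1|\le M$. Also $|d_2|,|d_3|\le m^2$. So each of the three terms in the sum is at most $\frac18$. Since $\Psi=0$, we get $C\le K$.

Conversely, let a feasible modification have $C\le K$. Then the integer $\Psi$ is at most zero. By \eqref{eq:vs} we have $s\ge1$, and $s\ge2$ would give $\Psi>g(k)>0$ because $mv<W$. So $s=1$. Now \eqref{eq:vs} and Proposition~\ref{prop:near}(c) give $mv\le g(k)$, while $\Psi\le0$ gives $mv\ge g(k)$. Hence $k$ is a small root.
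\end{proof}

\section{The problem under $l_\infty$-norm and Hamming distance}\label{sec:linf}

Both objectives reduce to the feasibility problem. Under the $l_\infty$-norm, the condition $C\le K$ only shrinks the ranges. Under Hamming distance with $n$ fixed, we try each of the $4^n$ sets of parameters that may change and freeze the others. In view of Theorem~\ref{thm:twofrac}, it remains to study feasibility for $|F|\le1$.

Feasibility is preserved if we put $\tilde p_i=p_i^+$ for $i\in I^1$ and $(\tilde p_j,\tilde c_j)=(p_j^-,c_j^+)$ for $j\in I^0$. We make these choices. Let $L=\max_{j\in I^0}p_j^-/c_j^+$, with $L=0$ if $I^0=\emptyset$.

\medskip\noindent\textbf{Case 1:} $F=\emptyset$. Here $L>0$. For $i\in I^1$, the cost $\tilde c_i$ may be any integer between $c_i^-$ and $\gamma_i=\min\{c_i^+,\lfloor p_i^+/L\rfloor\}$. So the instance is feasible iff $c_i^-\le\gamma_i$ for all $i\in I^1$ and $\sum_{i\in I^1}c_i^-\le b\le\sum_{i\in I^1}\gamma_i$.

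\medskip\noindent\textbf{Case 2:} $F=\{r\}$. The unknowns are $\tilde p_r$, $\tilde c_r$ and $\tilde c_i$ for $i\in I^1$. The ranges, the budget equation and the condition $\tilde p_r\ge L\tilde c_r$ are linear. If $I^1=\emptyset$, there is no other condition and Theorem~\ref{thm:iqp} applies directly. Otherwise we try each $\ell\in I^1$ as an item of least ratio in $I^1$. Since the profits in $I^1$ are known, this choice is expressed by the linear inequalities $p_\ell^+\tilde c_i\le p_i^+\tilde c_\ell$ for $i\in I^1$. The only remaining condition is
\[
\tilde p_r\tilde c_\ell-p_\ell^+\tilde c_r\le0 .
\]
We minimize its left-hand side by Theorem~\ref{thm:iqp}, in dimension at most $n+1$.

\medskip
Together with Theorem~\ref{thm:twofrac}, the two cases give the remaining column of Table~\ref{tab}.

\begin{theorem}\label{thm:linf}
For a fixed nontrivial target, (IFKP) under $l_\infty$-norm or Hamming distance is solvable in polynomial time if $|F|\le1$. It is $NP$-complete if $|F|\ge2$.
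\end{theorem}

Case 1, which is the setting of \cite{NH}, stays polynomial when $n$ is part of the input. We finally show that Case 2 does not, unless $P=NP$, although one fractional entry is the usual form of a greedy solution. The obstacle is a sum of rounded terms, as in the hardness results of Eisenbrand and Rothvo\ss{} \cite{ER} for Diophantine approximation.

\begin{theorem}\label{thm:onefrac}
If $n$ is part of the input, the feasibility problem is $NP$-complete for targets of the form $(1,\dots,1,\frac12,0)$.
\end{theorem}
\begin{proof}
We reduce from Simultaneous Incongruences, which is $NP$-complete \cite[Problem AN2]{GJ}. Given integers $1\le r_j\le m_j$ for $j=1,\dots,q$, it asks for an integer $k$ with $k\not\equiv r_j\pmod{m_j}$ for all $j$. We may assume that all $m_j\ge2$ and that $0\le k\le P$, where $P=\prod m_j$. Let $\nu(k)$ be the number of indices $j$ with $k\equiv r_j\pmod{m_j}$, and put $T=8P^3$.

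For each $j$ we create two items of $I^1$. Their profits are frozen at the positive integers $T(\beta T+\alpha)/2$, where
\[
(\beta,\alpha)=\Big(\frac1{m_j},\ \frac{r_j-1/2}{m_j}\Big)\qquad\text{and}\qquad
(\beta,\alpha)=\Big(1-\frac1{m_j},\ \frac{-r_j-1/2}{m_j}\Big).
\]
For such a profit $p$ and $0\le k\le P$,
\[
\frac{2p}{T+k}=\big(\beta(T-k)+\alpha\big)+\frac{\beta k^2-\alpha k}{T+k}.
\]
The first term is an odd multiple of $1/(2m_j)$. The second has absolute value at most $2P^2/T<1/(2m_j)$, so it does not affect the integer part. With $e=T-k+r_j$, the two integer parts belonging to $j$ add up to
\[
T-k+\Big\lfloor\frac{e-1/2}{m_j}\Big\rfloor+\Big\lfloor\frac{-e-1/2}{m_j}\Big\rfloor .
\]
This is $T-k-2$ if $m_j\mid e$, and $T-k-1$ otherwise. Since $m_j\mid T$, we obtain
\begin{equation}\label{eq:floors}
\sum_{i\in I^1}\Big\lfloor\frac{2p_i}{T+k}\Big\rfloor=q(T-k-1)-\nu(k).
\end{equation}

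Put $S=2q\sum_{i\in I^1}p_i$ and $b=S+q(2T-1)+1$. The costs in $I^1$ have range $[1,b]$. The fractional item has profit range $[T,T+P]$ and cost range $[1,2b]$. The last item has frozen profit $T$ and frozen cost $2(qT+1)$.

Consider a feasible modification, and let $y=T+k$ be the profit of the fractional item. Its cost is even by the budget equation, so it equals $2(qy+s)$ for an integer $s$. The ratio condition with the last item says that $s\le y/T$, that is, $s\le1$. The ratio conditions with $I^1$ say that
\begin{equation}\label{eq:ci}
\tilde c_i\le2qp_i+\lfloor 2sp_i/y\rfloor\qquad(i\in I^1).
\end{equation}
If $s\le0$, then $\sum\tilde c_ix_i^*\le S+q(T+P)<b$. Hence $s=1$, and \eqref{eq:floors} gives
\[
\sum_i\tilde c_ix_i^*\ \le\ q(T+k)+1+S+q(T-k-1)-\nu(k)\ =\ b-\nu(k).
\]
So $\nu(k)=0$. Conversely, if $\nu(k)=0$, then $y=T+k$, $s=1$ and equality in \eqref{eq:ci} define a feasible modification.
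\end{proof}

\section{Conclusions}

We determined the complexity of the inverse fractional knapsack problem for every fixed target under four objectives. For $0$--$1$ targets, hardness begins at two items under the $l_2$-norm and at three items under the $l_1$-norm, and it never occurs under the $l_\infty$-norm. Fractional entries make even feasibility hard: two of them for every fixed target, and one when the number of items grows.

For a fixed target, the hardness is due to modifying profits and costs together. If either family is frozen, the ratio conditions are linear, and Theorem~\ref{thm:iqp} solves all four problems. The hardness also requires large numbers, since for fixed $n$ one can enumerate the ranges in pseudo-polynomial time.

Two questions remain open. We do not know the complexity of the target $(1,0)$ under the $l_q$-norm for $3\le q<\infty$, because identity \eqref{eq:sos} is special to squares. We also do not know the full classification for unit weights and unbounded modifications, of which Theorem~\ref{thm:unit} is one case.

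\end{document}
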